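# Imitative Deception by a Multi-Target Attacker Is $\Sigma_2^p$-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

An attacker in a security game can mislead a learning defender by imitating false payoffs. When he attacks one target, Nguyen and Xu showed that the equilibria he can induce obey a simple test, that his best lie leads to the defender's `Maximin` strategy, and that constrained lies can be optimized by compact mixed integer linear programs. We show that, under standard complexity assumptions, none of these results extends to the usual additive model of attacks on several targets. When the number $\ell$ of attacked targets is part of the input, exactly optimal deception is $\Sigma_2^p$-hard, even with one defender resource and no constraints on the per-target payoffs that the attacker may imitate. Deciding whether a given outcome can be induced is coNP-hard, and co-W[1]-hard in $\ell$. The `Maximin` characterization fails already for $\ell=2$.

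## 1 Introduction

Stackelberg security games guide the allocation of scarce protection against a strategic attacker [Tambe, 2011]. The defender rarely knows the attacker's payoffs, so she may try to learn them from his responses [Letchford *et al.*, 2009; Blum *et al.*, 2014]. This invites *imitative deception*, in which the attacker behaves throughout as if he had other payoffs.

Existing theory says that such deception is easy. For attacks on a single target, Nguyen and Xu [2019] characterize the equilibria that a lie can induce, and prove that an optimal lie makes the defender play `Maximin`. Gan *et al.* [2019a] reach the latter conclusion too. Optimal lies can also be computed in polynomial time in normal-form games [Birmpas *et al.*, 2021] and on game trees with perfect information [Chen *et al.*, 2022].

Attackers can, however, strike several targets at once. The standard model for this adds up the payoffs of the attacked targets [Korzhyk *et al.*, 2011a; 2011b]. A defender who uses this model learns one reward and one penalty per target, so a lie must have the same form. This leads to our question:

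*Does optimal imitative deception stay simple when the attacker strikes several targets?*

### 1.1 Results and Implications

Our main result is that optimal deception becomes $\Sigma_2^p$-hard when the number $\ell$ of attacked targets is part of the input (Theorem 1). The hard games have one defender resource and no scheduling constraints, and the result does not depend on how equilibria are selected. The defender's own commitment problem in this model is NP-complete. Thus, unless the polynomial hierarchy collapses, deceiving her is harder than defending. In particular, the compact mixed integer linear programs (MILPs) of Nguyen and Xu have no multi-target counterpart unless NP = coNP.

Our second result concerns characterizations. Nguyen and Xu and Birmpas *et al.* both start from an easy test for whether an outcome can be induced. Here that question is coNP-hard. It is also co-W[1]-hard in $\ell$, and under the Exponential Time Hypothesis (ETH) the exponent of the running time cannot be $o(\ell)$ (Theorem 2).

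The difficulty comes from the additive form of the lie. If the attacker could report an arbitrary payoff matrix, the theorem of Birmpas *et al.* would put our first problem in NP and our second in P.

Both results concern exact solutions with payoffs written in binary. They do not exclude additive approximation, or a polynomial-time algorithm for each fixed $\ell$.

### 1.2 Additional Related Work

Korzhyk *et al.* [2011a] prove that optimal commitment against a *known* multi-target attacker is weakly NP-hard. This does not settle the deceiver's problem, since he chooses which game the defender must solve. Gan *et al.* [2019b] prove hardness for a leader who designs a policy against finitely many imitable types. Shi *et al.* [2018] and Clanin and Bhattacharya [2022] study payoff changes made by the defender. We know of no earlier hardness result for an attacker who is free to imitate any payoffs in a security game.

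$\Sigma_2^p$-hardness is known for other bilevel problems, including bilevel knapsack [Caprara *et al.*, 2014] and Stackelberg pricing [Grüne *et al.*, 2025]. Its use as evidence against compact formulations is standard [Woeginger, 2021]. The obstacle specific to our problem is that the attacker has no budget and pays nothing for a lie. Every limit on what he can induce must therefore be encoded in the defender's two payoffs per target.

## 2 Preliminaries and Our Model

There are $N$ targets and $K$ defender resources. A defender strategy is a coverage vector $\mathbf x\in[0,1]^N$ with $\sum_jx_j\le K$. An attack on target $j$ gives the defender and the attacker
$$U^d_j(x_j)=x_jR^d_j+(1-x_j)P^d_j,\qquad U^a_j(x_j)=x_jP^a_j+(1-x_j)R^a_j,$$
where $R^d_j>P^d_j$ and $R^a_j>P^a_j$. We call $R^d_j-P^d_j$ the defender's *stake* in $j$. The attacker picks a set $S$ of exactly $\ell$ targets, and each player receives the sum of these utilities over $S$. An *outcome* is a pair $(\mathbf x,S)$.

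A *report* is any list of real numbers $\{\hat P_j,\hat R_j\}_{j\in[N]}$ with $\hat P_j<\hat R_j$. It defines reported utilities $\hat U_j$ and a family $\Gamma(\mathbf x)$ of reported best responses. A *deceptive Strong Stackelberg Equilibrium (SSE)* maximizes the defender's utility over outcomes with $S\in\Gamma(\mathbf x)$. An outcome is *inducible* if it is a deceptive SSE for some report. We write $\mathrm{OPT}$ for the supremum of the attacker's true utility over inducible outcomes. For $\ell=1$, this is the unconstrained model of Nguyen and Xu.

For a vector $v$ and a set $A$, write $v(A)=\sum_{j\in A}v_j$ and $v^+(A)=\sum_{j\in A}\max(v_j,0)$.

## 3 Unconstrained Deception with Many Attacked Targets

In this section $\ell$ is part of the input. Our main theorem is the following.

**Theorem 1.** *Given a game and a number $\theta$, it is $\Sigma_2^p$-hard to distinguish between these cases:*

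- *Some report of polynomial bit length, with $\hat P_j\le0\le\hat R_j$ for all $j$, has a unique deceptive SSE, in which the attacker's true utility is $\theta$.*
- *Every deceptive SSE of every report gives the attacker true utility at most $\theta-1$.*

*This holds even if $K=1$ and the defender's stakes take only two values, one four times the other.*

The equilibrium in the first case is unique and the bound in the second covers all equilibria. The theorem therefore holds under every rule for selecting an SSE.

**Corollary 1.** *Unless NP = coNP, no polynomial-time algorithm turns every game into a list of maximization MILPs whose largest value is $\mathrm{OPT}$.*

Indeed, deciding whether one of these programs has a solution of value at least $\theta-1/2$ is in NP, which would give $\Sigma_2^p\subseteq\mathrm{NP}$.

For comparison, Birmpas *et al.* [2021, Theorem 4.1] prove that an outcome of a normal-form game can be induced by *some payoff matrix* if and only if it gives the leader at least her maximin value. In our games that value is
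$$\max_{\mathbf x,v}\Big[\ell v-\sum_j\max\big(v-U^d_j(x_j),0\big)\Big],$$
which a linear program computes. With arbitrary matrices, inducibility is therefore in P. Deciding whether the attacker can obtain $\theta$ is then in NP: guess $S$ and solve a linear program.

Two examples show what changes at $\ell=2$.

**Example 1** (`Maximin` is no longer optimal)**.** Let $K=1$ and $\ell=2$, with these payoffs.

| | target 1 | target 2 | target 3 |
|---|---|---|---|
| $R^d_j$ | −2 | −1 | 3 |
| $P^d_j$ | −4 | −2 | 0 |
| $R^a_j$ | 10 | 0 | 0 |
| $P^a_j$ | 0 | −1 | −1 |

The worst attack for the defender is always $\{1,2\}$, so her unique `Maximin` strategy is $(1,0,0)$. Against it, every attack has true utility $0$. Suppose the attacker instead pretends always to prefer $\{1,3\}$. The defender then covers target 3, where her stake is larger, and he obtains $9$.

**Example 2** (Additive lies induce fewer outcomes)**.** Let $K=1$ and $\ell=2$. Give four targets the payoffs $(P^d_j,R^d_j)=(0,6),(3,4),(1,2),(1,2)$. The attack $\{3,4\}$ holds the defender to at most $3$. The outcome $\mathbf x=(0,0,\frac12,\frac12)$, $S=\{1,2\}$ gives her $3$, so it passes the test of Birmpas *et al.*

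Suppose a report induces it. Lemma 2 below gives each target a threshold $t_j$, the coverage needed to deter an attack there. Here $t_3=t_4=\frac12$ and $\min(t_1,t_2)=0$. If $t_1\le\frac12$, the defender moves coverage from target 3 to target 1 and draws the attack $\{2,3\}$. If $t_1>\frac12$, then $t_2=0$, and the same move draws the attack $\{1,3\}$ with target 1 half covered. Either way she obtains $4>3$, a contradiction.

Example 2 contains the tension behind our proof. If the attacker looks easy to deter from a costly target, the defender deters him. If he looks hard to deter, she waits for him there.

### Proof of Theorem 1

The proof has three steps. We first derive conditions that hold for every report. We then build a game in which the attacker can strike unprotected targets only if a packing problem has no solution. Finally, we let him choose the items to be packed.

From now on $K=1$. We rescale coverage by a constant $\Lambda>0$, so a strategy is a vector $\mathbf y=\Lambda\mathbf x\ge0$ with $y([N])\le\Lambda$. The defender's utility at $j$ becomes $-c_j+\delta_jy_j$, where $c_j=-P^d_j$ and her stake is $\Lambda\delta_j$.

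#### Step 1: Conditions on Every Deceptive SSE

Fix a report. Each $\hat U_j$ is a strictly decreasing affine function of $y_j$, which we extend to all real $y_j$. For a level $w\in\mathbb R$, let $\tau_j(w)$ be the point at which $\hat U_j$ equals $w$. A best response consists of $\ell$ targets of highest reported utility. This gives the usual threshold description (cf. [Korzhyk *et al.*, 2011a]).

**Lemma 1.** *An $\ell$-set $T$ belongs to $\Gamma(\mathbf y)$ if and only if, for some $w$, we have $y_j\le\tau_j(w)$ on $T$ and $y_j\ge\tau_j(w)$ outside $T$.*

**Lemma 2.** *Let $(\mathbf y,S)$ be a deceptive SSE. There is $\mathbf t\in\mathbb R^N$, with $y_j\le t_j$ on $S$ and $y_j\ge t_j$ outside $S$, such that:*

*(a) $t_b=y_b$ for some $b\in S$.*

*(b) $y(S)+t^+([N]\setminus S)=\Lambda$.*

*(c) Let $A\subseteq S$ and $D\subseteq[N]\setminus S$ have equal cardinality, with $t_j\ge0$ on $D$. Put $T=(S\setminus A)\cup D$. If $0\le y'_j\le t_j$ on $T$ and $y'(T)\le t(D)-t(A)$, then*
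$$c(A)-c(D)+\sum_{j\in T}\delta_jy'_j\le\sum_{j\in S}\delta_jy_j.\tag{1}$$

*Proof.* Let $w=\min_{j\in S}\hat U_j(y_j)$ and $t_j=\tau_j(w)$. The stated inequalities and (a) follow.

The left side of (b) is at most $y([N])\le\Lambda$. Suppose it is less than $\Lambda$. Lowering $w$ slightly raises each $\tau_j$ by a small $\rho_j>0$. Play $y_j+\rho_j$ on $S$ and $\max(t_j,0)+\rho_j$ elsewhere. This strategy is feasible and keeps $S$ a best response. It strictly benefits the defender, a contradiction.

For (c), extend $\mathbf y'$ by $t_j$ on $A$ and by $y_j$ outside $S\cup D$. Its total is at most $t(D)+y([N]\setminus(S\cup D))\le\Lambda$. Lemma 1 gives $T\in\Gamma(\mathbf y')$, and (1) says that $(\mathbf y',T)$ is no better for the defender than $(\mathbf y,S)$. □

We refer to an application of (c) as *exchanging $A$ for $D$*.

#### Step 2: A Game That Encodes Packing

**Definition 3.1.** A *packing game* is specified by a set $I$ of *items* with integer sizes $1\le c_i\le C$, and by positive integers $C$, $m\ge2$, $n\le|I|$ and $q$. Put
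$$g=m+2,\qquad\Lambda=2g^2C,\qquad\varepsilon=\frac1{4(n+1)C},\qquad\xi=\frac{\varepsilon}{g^2}.$$
The targets are as follows.

| target | $c_j$ | $\delta_j$ |
|---|---|---|
| anchor $z_1$ | $C$ | $1$ |
| anchor $z_2$ | $2C$ | $1$ |
| $q$ fillers, forming the set $Q$ | $0$ | $1$ |
| each item $i\in I$ | $c_i$ | $1/g$ |
| sink $B$ | $\big(\Lambda+(2g-1)C-\varepsilon\big)/g$ | $1/g$ |

Let $H=\{z_1,z_2\}\cup Q$ and $\ell=q+2+|I|-n$. For a set $Y$ of $n$ items, let $S_Y=H\cup(I\setminus Y)$. This attack spares exactly $Y\cup\{B\}$.

To find $S_Y$ unprotected, the attacker must make the defender spend her whole resource deterring him from $Y$ and $B$. Raising $t_{z_1}$ lets the items absorb more coverage, but makes the sink absorb less. If $Y$ fits into $m$ bins of capacity $C$, these effects cancel and he falls about $\varepsilon$ short. The item thresholds act much like dual prices in the configuration program of Gilmore and Gomory [1961].

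**Lemma 3.** *Suppose the $n$-set $Y$ splits into $m$ parts, each of total size at most $C$ and with at most $q+1$ items. Then every inducible outcome $(\mathbf y,S_Y)$ has $y(S_Y)>\xi$.*

*Proof.* Suppose $y(S_Y)\le\xi$, and take $\mathbf t$ and $b$ from Lemma 2. Then $t_j\ge0$ on $S_Y$, we have $t_b\le\xi$, and the right side of (1) is at most $\xi$.

*The items.* Fix a part, and let $D$ consist of its items with $t_i>0$. If $D$ is nonempty, let $A$ consist of $z_1$ and $|D|-1$ fillers. If $t(D)>t(A)$, exchange $A$ for $D$ and spread $t(D)-t(A)$ over $D$. Since $c(D)\le C=c(A)$, inequality (1) gives $t(D)\le t(A)+g\xi$. In every case, then, $t(D)\le t_{z_1}+t(Q)+g\xi$. Summing over the parts,
$$t^+(Y)\le m\,t_{z_1}+m\,t(Q)+mg\xi.\tag{2}$$

*The sink satisfies $t_B\ge t(H)$.* For $i\in Y$ with $t_i>t_b$, exchange $b$ for $i$ and put $t_i-t_b$ on $i$. Since $c_b\ge0$, we get $t_i\le gc_i+(g+1)\xi$. This bound also holds when $t_i\le t_b$. As $c(Y)\le mC$, Lemma 2(b) gives
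$$\max(t_B,0)\ge\Lambda-gmC-\big(n(g+1)+1\big)\xi\ge g^2C.$$
Hence $t_B\ge g^2C$.

Suppose $t(H)>t_B$. Then we can exchange $b$ for $B$ and spread all of $t_B-t_b$ over $H\setminus\{b\}$. This gives $t_B\le c_B+2\xi<(2g+3)C$. Since $g\ge4$, that contradicts $t_B\ge g^2C$.

*An upper bound for the sink.* For $j\in\{z_1,z_2\}$, exchange $j$ for $B$. Cover each target of $H\setminus\{j\}$ up to its threshold, and put the remaining $t_B-t(H)\ge0$ on $B$. Multiplying (1) by $g$ yields
$$t_B\le gc_B+g(t_j-c_j)-(g-1)\,t(H)+g\xi.$$
Average these two inequalities, with weight $1/g$ for $z_1$ and $(g-1)/g$ for $z_2$. The terms in $t_{z_2}$ cancel, leaving
$$t_B\le\Lambda-\varepsilon-m\,t_{z_1}-(m+1)\,t(Q)+g\xi.\tag{3}$$

Lemma 2(b), (2) and (3) now give
$$\Lambda-\xi\le t^+(Y)+t_B\le\Lambda-\varepsilon+g(g-1)\xi.$$
This contradicts $\varepsilon=g^2\xi$. □

The next lemma shows that the attacker can close the gap if one item belongs to no exactly full bin. Let $Y$ be a set of $n$ items with $c(Y)=mC$, and fix $i^*\in Y$. Put $\eta_{i^*}=(n+1)\varepsilon=1/(4C)$, and put $\eta_i=-\varepsilon$ for the other items of $Y$. Then $\eta(Y)=2\varepsilon$. Define
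$$t_j=\begin{cases}c_j-\frac12&j\in\{z_1,z_2\},\\[1pt]0&j\in Q,\\[1pt]\Lambda&j\in I\setminus Y,\\[1pt]c_j-\frac{c_j}{2C}+\eta_j&j\in Y,\\[1pt]\Lambda-t(Y)&j=B.\end{cases}\tag{4}$$
All these numbers lie in $[0,\Lambda]$, and $0<t_i<c_i$ on $Y$. Let $\mathbf y^*$ equal $\mathbf t$ on $Y\cup\{B\}$ and zero on $S_Y$.

**Lemma 4.** *Suppose no subset of $Y$ containing $i^*$ has total size exactly $C$. Suppose also that $(1-1/g)(q+2)\le n+1$, and that one of the following holds:*

*(i) $q\ge n+2$;*

*(ii) $Y=I$, and any $q-1$ items have total size greater than $4C$.*

*Then $(\mathbf y^*,S_Y)$ is the unique deceptive SSE of the report $\hat U_j(y_j)=\delta_j(t_j-y_j)$.*

*Proof.* Write $S=S_Y$. For this report, $\tau_j(-\lambda)=t_j+\lambda/\delta_j$. Taking $\lambda=0$ in Lemma 1 shows that $S\in\Gamma(\mathbf y^*)$. This outcome gives the defender $-c(S)$.

Consider any outcome $(\mathbf y,T)$ with $T\in\Gamma(\mathbf y)$, witnessed by a level $-\lambda$. Put $A=S\setminus T$ and $D=T\setminus S$. The defender's gain is
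$$\Delta=c(A)-c(D)+\sum_{j\in T}\delta_jy_j.$$
We show that $\Delta<0$ unless $(\mathbf y,T)=(\mathbf y^*,S)$. Let $\varphi_j=-c_j+\delta_jt_j$. By (4),
$$\varphi_{z_1}=\varphi_{z_2}=-\tfrac12,\qquad\varphi_j\ge-\tfrac12\text{ on }S,\qquad\varphi_i\le-\tfrac34c_i\text{ on }Y,\qquad\varphi_B<0.\tag{5}$$

*Case 1: $\lambda<0$.* The fillers have negative thresholds, so none lies in $T$. Hence $|D|=|A|\ge q$. Under (i) this is impossible, because $D\subseteq Y\cup\{B\}$. Under (ii), $T$ contains at least $q-1$ items. By (5), the defender's utility is at most $\varphi(T)\le-\frac34c(T\cap Y)<-3C=-c(S)$.

*Case 2: $\lambda\ge0$ and $B\notin T$.* We have $y_j\ge t_j$ outside $T$, and $t([N]\setminus S)=\Lambda$. Therefore
$$0\le y(T)\le t(D)-t(A).$$
If $D$ is empty, this forces $(\mathbf y,T)=(\mathbf y^*,S)$. Otherwise $D$ is a nonempty subset of $Y$. Since $t(A)\le t(D)<\Lambda$, the set $A$ contains no item. Let $a$ be the number of anchors in $A$. Using $\delta_j\le1$,
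$$\Delta\le\big(c(A)-t(A)\big)-\big(c(D)-t(D)\big)=\frac{aC-c(D)}{2C}+\eta(D).$$
The integer $c(D)$ exceeds $t(D)$, and hence exceeds $t(A)$. So $c(D)$ is at least $1$, $C$ or $3C$ when $a$ is $0$, $1$ or $2$, respectively.

If $c(D)\ge aC+1$, then $\Delta\le-\frac1{2C}+\frac1{4C}<0$. The only other possibility is $a=1$ and $c(D)=C$. Then $i^*\notin D$ by assumption, so $\Delta\le\eta(D)<0$.

*Case 3: $\lambda\ge0$ and $B\in T$.* Of the $n+1$ targets outside $T$, let $h$ belong to $H$. Lemma 1 gives
$$y(T)\le t(D)-t(A)-\lambda\big(h+g(n+1-h)\big),$$
$$y(T\cap H)\le t(H)-t(A\cap H)+\lambda(q+2-h).$$
Substitute these bounds into $\sum_{j\in T}\delta_jy_j=\frac1g\,y(T)+(1-\frac1g)\,y(T\cap H)$. We obtain
$$\Delta\le\varphi(D)-\varphi(A)+\Big(1-\frac1g\Big)t(H)+\lambda\Big[\Big(1-\frac1g\Big)(q+2)-(n+1)\Big].$$
The last term is nonpositive by assumption. Since $|A|=|D|$ and $B\in D$, (5) gives $\varphi(D)-\varphi(A)\le\varphi_B+\frac12$.

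Finally, $t(H)=3C-1$ and $t(Y)=(g-2)(C-\frac12)+2\varepsilon$. Thus
$$g\varphi_B=t_B-gc_B=-3(g-1)C+\tfrac g2-1-\varepsilon,$$
and
$$g\Delta\le g\varphi_B+\tfrac g2+(g-1)(3C-1)=-\varepsilon<0.\qquad\square$$

This report has $\hat R_j=\delta_jt_j\ge0$ and $\hat P_j=\delta_j(t_j-\Lambda)\le0$. It also satisfies $\hat U_j=\varphi_j-U^d_j$, so it differs from the zero-sum report only by a constant at each target.

#### Step 3: Completing the Proof

We reduce from Generalized Subset Sum, which is $\Sigma_2^p$-complete [Berman *et al.*, 2002; Schaefer and Umans, 2002]. Given integer vectors $u$ and $v$ of lengths $r$ and $p$, and an integer $E$, it asks whether
$$\exists\alpha\in\{0,1\}^r\ \ \forall\beta\in\{0,1\}^p:\quad u\cdot\alpha+v\cdot\beta\ne E.\tag{6}$$
By complementing variables and adding or deleting zero entries, we may assume $u\ge0$, $v>0$ and $r\ge3$. Let $\sigma=\sum_iu_i+\sum_iv_i$. We may also assume $0\le E\le\sigma$, since (6) is trivially true otherwise.

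**The items.** Put $F=\sigma+1$, $G=2rF$ and $C=4rG$. The set $I$ contains:

- for each $i\in[r]$, two *small* items of sizes $F$ and $F+u_i$;
- for each $i\in[r]$, two *large* items of sizes $G$ and $G+u_i$;
- items of sizes $v_1,\dots,v_p$;
- an item $i^*$ of size $C-rF-E$, and an item $i'$ of size $C-rG-\sigma+E$.

Let $I_0$ consist of the last $p+2$ items. Take the packing game with $m=2$, $n=p+2+2r$ and $q=n+2$. Then $g=4$, so the two stakes have ratio four. Since $n\ge8$, we have $\frac34(q+2)\le n+1$.

Call an $n$-set $Y$ *admissible* if $I_0\subseteq Y$ and $c(Y)\le2C$. For $Y\supseteq I_0$, the latter condition reads
$$c(Y\setminus I_0)\le rF+rG+\textstyle\sum_iu_i.\tag{7}$$

**The true payoffs.** Let $Z=c(I)+1$. The attacker's reward is $2Z$ on $H$, is $Z+c_i$ on each $i\in I\setminus I_0$, and is $0$ on $I_0\cup\{B\}$. His penalty is $-Z\Lambda/\xi$ everywhere. Set
$$\theta=Z(\ell+|H|)+c(I)-2C,$$
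and note that $c(I)>2C$. The rewards of an $\ell$-set $S$ sum to
$$Z\big(\ell+|S\cap H|-|S\cap(I_0\cup\{B\})|\big)+c\big(S\cap(I\setminus I_0)\big).$$
If $y(S)>\xi$, coverage reduces this amount by more than $Z$. So an outcome with true utility above $\theta-1$ must attack all of $H$, spare $I_0\cup\{B\}$, and have $y(S)\le\xi$. Thus $S=S_Y$ for some $Y\supseteq I_0$, and its rewards sum to the integer $\theta+2C-c(Y)$. We conclude that
$$\text{true utility}>\theta-1\ \Longrightarrow\ S=S_Y\text{ for an admissible }Y,\text{ and }y(S)\le\xi.\tag{8}$$

**Suppose (6) is false.** Let $Y$ be admissible. Since $G-F>\sigma$, (7) allows at most $r$ large items in $Y$. So $Y$ has at least $r$ small items. Any $r$ of them have total size $rF+u\cdot\alpha$ for some $\alpha$.

Choose $\beta$ with $u\cdot\alpha+v\cdot\beta=E$. These $r$ items, the items selected by $\beta$, and $i^*$ have total size exactly $C$. The rest of $Y$ has size at most $C$, and each of the two parts has at most $n\le q+1$ items. So Lemma 3 applies to every admissible $Y$. By (8), no inducible outcome has true utility above $\theta-1$.

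**Suppose (6) is true,** with witness $\alpha$. Form $Y$ from $I_0$ as follows. For each $i$, add the items of sizes $F+u_i$ and $G$ if $\alpha_i=1$, and those of sizes $F$ and $G+u_i$ otherwise. Then $|Y|=n$ and $c(Y)=2C$.

Suppose a subset of $Y$ contains $i^*$ and has total size $C$. Its other items sum to $rF+E<G$, so they include neither a large item nor $i'$. Since $F>\sigma\ge E\ge0$, they include all $r$ small items of $Y$. Then $u\cdot\alpha+v\cdot\beta=E$ for some $\beta$, contrary to the choice of $\alpha$.

Lemma 4(i) therefore gives a report whose unique deceptive SSE is $(\mathbf y^*,S_Y)$. No attacked target is covered, so the true utility is $\theta$. The reduction takes polynomial time, and the report has polynomial bit length. This proves Theorem 1. □

## 4 Unconstrained Deception with Few Attacked Targets

We next ask whether a *given* outcome is inducible. For $\ell=1$, Nguyen and Xu [2019, Lemma 2] answer this by a consistency test. The packing game shows how quickly the cost of any such test must grow with $\ell$.

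**Theorem 2.** *Consider games with $K=1$ in which the defender's stakes take two values. Deciding whether a given outcome is inducible is coNP-hard, and is co-W[1]-hard with parameter $\ell$. Unless ETH fails, it cannot be done in time $f(\ell)\,s^{o(\ell)}$ for any computable $f$, where $s$ is the input length. The same bounds hold for computing $\mathrm{OPT}$ exactly, even if all true attacker payoffs lie in $\{-1,0,1\}$.*

*Proof.* The $k$-SUM problem asks whether some $k$ of the nonnegative integers $a_1,\dots,a_p$ sum to a given $E\ge0$. It is NP-hard when $k$ is part of the input, and W[1]-hard in $k$ [Downey and Fellows, 1995; Abboud *et al.*, 2014]. Under ETH it has no $f(k)\,p^{o(k)}$ algorithm, even for numbers of $O(k\log p)$ bits [Pătraşcu and Williams, 2010]. So it suffices to construct, in polynomial time, an outcome with $\ell=O(k)$ that is inducible exactly when there is no solution.

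Append copies of $E+1$ until $p\ge8k+8$ and $k+1$ divides $p-k$. This does not change the answer. Let $W=1+\sum_ia_i$. Each item size will be a multiple of a unit $M$ plus an *offset*:

- for each $i\in[p]$, a *plus* item of size $M+(W+a_i)$ and a *minus* item of size $M-(W+a_i)$;
- an item $i^*$ of size $(k+2)M-(kW+E)$ and an item $i'$ of size $(k+2)M+(kW+E)$.

Choose an integer $M$ greater than twice the sum of the absolute offsets. Take the packing game with
$$C=(2k+2)M,\qquad m=2+\frac{p-k}{k+1},\qquad n=|I|=2p+2,\qquad q=16k+17.$$
Then $c(I)=mC$, $S_I=H$ and $\ell=16k+19$. Consider the outcome $(\mathbf y^*,H)$ defined by (4) with $Y=I$.

Suppose $J\subseteq[p]$ is a solution. Put $i^*$ and the plus items of $J$ in one bin. Put $i'$ and the minus items of $J$ in another. Fill each remaining bin with $k+1$ matching plus–minus pairs. Every bin has size $C$ and at most $2k+2\le q+1$ items. By Lemma 3, every inducible outcome with attack $H$ has $y(H)>\xi$. In particular, $(\mathbf y^*,H)$ is not inducible.

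Suppose instead that there is no solution. A set of total size $C$ must have $2k+2$ units and offsets summing to zero. If it contains $i^*$, its other members are therefore exactly $k$ plus or minus items, with offsets summing to $kW+E$. Any minus item among them would make this sum less than $kW$. So all are plus items, and they give a solution, a contradiction.

Moreover, $q+2\le n+1$. Every item has size greater than $M/2$, so any $q-1$ items have total size greater than $4C$. By Lemma 4(ii), $(\mathbf y^*,H)$ is inducible.

For the last claim, let $(R^a_j,P^a_j)$ be $(1,0)$ on $H$ and $(0,-1)$ elsewhere. Then $\mathrm{OPT}=\ell$ if there is no solution, and $\mathrm{OPT}\le\ell-\xi/\Lambda$ if there is one. □

## 5 Constrained Imitative Deception

The MILPs of Nguyen and Xu handle reports confined to intervals, possibly with a limit on the number of misreported targets. Our lower bounds carry over to that setting. A bound on the precision of reports also gives a matching upper bound.

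**Proposition 1.** *Theorems 1 and 2 and Corollary 1 remain true if reports must satisfy $0\le\hat R_j\le1$ and $-1\le\hat P_j\le0$. Suppose that reported payoffs must also be rationals whose bit length is at most a number given in unary. Then deciding whether $\mathrm{OPT}\ge\theta$ is $\Sigma_2^p$-complete.*

*Proof.* Lemma 3 applies to all reports. Dividing the report of Lemma 4 by $\Lambda$ puts it in the required intervals and preserves its best responses. Its bit length is bounded by a fixed polynomial. This proves the lower bounds.

For membership in $\Sigma_2^p$, guess a report and an attack $S$. The strategies with $S\in\Gamma(\mathbf x)$ form a polytope with polynomially many constraints. Reject if it is empty. Otherwise compute the defender's best utility $V$ on it. With a second linear program, check that some strategy attaining $V$ gives the attacker true utility at least $\theta$. Finally, check universally over attacks $T$ that the defender's linear program for $T$ is infeasible or has value at most $V$. □

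The hardness also covers a limit on misreported targets that is part of the input, since that limit may equal $N$.

## 6 Summary

We examined how far the single-target theory of imitative deception extends. With two attacked targets, leading the defender to `Maximin` can be suboptimal, and some outcomes that meet her maximin value cannot be induced. When the number of attacked targets is part of the input, inducibility is coNP-hard and exactly optimal deception is $\Sigma_2^p$-hard, even against one defender resource. Three questions remain open: the complexity for each fixed $\ell\ge2$, the complexity of additive approximation with normalized payoffs, and membership in $\Sigma_2^p$ when reports have unbounded precision.
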